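# Heteroclinic switching between chaotic chimeras with pairwise coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust heteroclinic cycles between nonchaotic weak chimeras are known to exist in phase oscillator networks with nonpairwise interactions. We prove that, for sufficiently large populations and suitably designed coupling functions, pairwise interactions between identical oscillators suffice and the saddles can be chaotic. For any number $M\ge2$ of populations, every finite directed graph without loops or two-cycles is realized by heteroclinic connections between chaotic weak chimeras with prescribed frequency patterns. Each cycle from which no edge branches off gives an asymptotically stable heteroclinic cycle. These structures persist under small perturbations that respect the permutations within populations and the common phase shift.

---

Identical oscillators can split into groups that rotate at different average frequencies. Invariant sets with this property are called weak chimeras [1,2]. Bick [3] showed that saddle weak chimeras can form a heteroclinic cycle, so that the location of frequency synchrony changes over time. His cycle occurs in three populations of two phase oscillators. It was later extended to populations of three oscillators [4]. Bick and Lohse [5] determined its stability for populations of two and constructed a network of two such cycles in four populations. In all these results the saddles are relative equilibria, and the populations interact through nonpairwise terms that involve four phases. With pairwise coupling, heteroclinic switching between chimeras has been observed numerically in a ring of six populations [6]. Chaotic weak chimeras [2] and cycles between chaotic sets in coupled cell systems [7] have been studied separately. Bick [3] asked whether chaotic weak chimeras can form heteroclinic cycles, and whether arbitrary heteroclinic networks between weak chimeras can be realized.

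Here we answer the first question affirmatively, and the second for graphs without loops or two-cycles. At the price of large populations and a designed coupling function, the result strengthens [3–5] in four ways. First, all interactions are pairwise, while the oscillators remain indistinguishable. Second, every trajectory in every saddle has a positive Lyapunov exponent, and unbranched cycles are nevertheless asymptotically stable. Third, the number of populations, the graph, and the frequency clusters at each saddle can be prescribed. Finally, frequency locking between different populations is robust. In the model of [3] it requires a special parameter value: in the notation used there, the frequencies of the two synchronized populations of DSS differ by $8K\cos\alpha$.

Let $\theta_{\sigma,k}\in\mathbf T=\mathbb R/2\pi\mathbb Z$ be the phase of oscillator $k\in\{1,\dots,N\}$ in population $\sigma\in\mathbb Z_M$. We study the pairwise network

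$$
\dot\theta_{\sigma,k}=\omega+\sum_{j=1}^N g(\theta_{\sigma,j}-\theta_{\sigma,k})+K\sum_{d=1}^{M-1}\sum_{j=1}^N h_d(\theta_{\sigma+d,j}-\theta_{\sigma,k}).\tag{1}
$$

It is equivariant under the permutations $\mathbf S_N^M$ within populations, the cyclic shifts $\mathbb Z_M$ of populations, and the common phase shift $\mathbf T$. These symmetries act transitively on the oscillators. We call a $C^1$ vector field on $\mathbf T^{MN}$ *admissible* if it is $(\mathbf S_N^M\times\mathbf T)$-equivariant.

A *frequency pattern* is a vector $\kappa\in\mathbb Z^M$ whose set of entries is $\{0,1,\dots,\kappa_{\max}\}$ with $\kappa_{\max}\ge1$. It partitions the populations into at least two clusters, ordered by speed. An invariant set *has pattern* $\kappa$ if, along each of its trajectories, the lifted phases satisfy the following as $t\to\infty$:

- $\theta_{\sigma,k}-\theta_{\tau,j}$ stays bounded whenever $\kappa_\sigma=\kappa_\tau$;
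- all limit points of $\theta_{\sigma,k}(t)/t$ lie within $\frac14$ of $\omega+\kappa_\sigma$.

Such a set has localized frequency synchrony. As in [2], we allow intervals of frequencies because time averages need not converge on a chaotic set. The definition of a weak chimera in [1] also requires connectedness and chain recurrence.

***Heteroclinic networks with pairwise coupling.—*** A *switching graph* is a directed graph on $V=\mathbb Z_M\times\{1,\dots,m\}$, without loops or two-cycles, together with a frequency pattern $\kappa^v$ for each vertex $v$. We require that $(\sigma,l)\mapsto(\sigma+1,l)$ maps edges to edges and that $\kappa^{(\sigma+1,l)}_{\tau+1}=\kappa^{(\sigma,l)}_\tau$. The coupling between populations is

$$
h_d(\vartheta)=\sum_{l=0}^m\sin\big(n(d,l)\vartheta\big),\qquad n(d,l)=(d-1)(m+1)+l+1.\tag{2}
$$

By the *solenoid* we mean the shift on the space of two-sided orbits of the doubling map $\vartheta\mapsto2\vartheta$. It has entropy $\log 2$.

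**Theorem.** *Let $M\ge2$ and fix a switching graph. There is $N_0$ such that for every $N\ge N_0$ there are a trigonometric polynomial $g$ and $K>0$ with the following property. The network (1), (2), and every admissible vector field sufficiently $C^1$-close to it, has compact invariant sets $C_v\subset A_v$, $v\in V$, with the $A_v$ pairwise disjoint, such that:*

*(i) $A_v$ has pattern $\kappa^v$.*

*(ii) Every trajectory in $A_v$ has a positive Lyapunov exponent. The set $C_v$ is connected and chain recurrent, and the flow on $C_v/\mathbf T$ is a suspension of the solenoid.*

*(iii) For $v\ne w$, there is a heteroclinic trajectory from $C_v$ to $C_w$ if and only if $v\to w$ is an edge.*

*(iv) Suppose that the vertices of a directed cycle $v_1\to\dots\to v_L\to v_1$ have no other outgoing edges. Then every trajectory outside $A_{v_i}$ that is backward asymptotic to $A_{v_i}$ converges to $A_{v_{i+1}}$. The union $\Lambda$ of these trajectories and the sets $A_{v_i}$ is compact and asymptotically stable in $\mathbf T^{MN}$. Almost every trajectory in its basin accumulates on each $A_{v_i}$.*

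Besides $C_v$, the set $A_v$ contains a mirror image of $C_v$ and, for $M\ge3$, states in which the populations lock at other phase lags.

For $M=3$ and $m=2$, the hexagon with patterns

$$
011\to001\to101\to100\to110\to010\to011
$$

gives the frequency switching of the cycle DSS, DDS, SDS, … in [3], now with pairwise coupling and chaotic saddles. The symmetry of a switching graph is no restriction: any finite graph without loops or two-cycles, with arbitrary patterns, becomes a switching graph on taking $M$ disjoint copies with shifted patterns. A graph with loops or two-cycles can first be replaced by its threefold cover, with edges $(v,i)\to(w,i+1)$, $i\in\mathbb Z_3$. Every itinerary of patterns lifts to this cover.

***A nonpairwise model.—*** We prove the theorem by finding an explicit nonpairwise system, up to a small error, on an attracting manifold of (1). The model combines a replicator version of the simplex construction of Ashwin and Postlethwaite [8] with alternating phase doubling, an idea due to Kuznetsov [9]. The beat between two frequency clusters serves as the clock for the doubling. By passing to a rotating frame we take $\omega=0$.

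The variables are $\phi\in\mathbf T^M$, $p\in\mathbb R^V$, and $\xi_v=(z_v,z_v')\in\mathbb C^2$ for $v\in V$. Put $X=\sum_vp_v^2$ and $y_v=p_v^2/X$. For $X<\frac14$, modify the denominator so that it is a smooth positive function of $X$. Let $B_{vv}=0$, let $B_{wv}=1$ if $v\to w$, and let $B_{wv}=-2$ otherwise. Set

$$
f_v=(By)_v-y\cdot By.
$$

For each $v$ choose populations $\sigma_0,\sigma_1$ with $\kappa^v_{\sigma_0}=0$ and $\kappa^v_{\sigma_1}=1$, compatibly with the action of $\mathbb Z_M$. Define

$$
c_v=\phi_{\sigma_1}-\phi_{\sigma_0},\qquad \beta^v_\sigma=\phi_\sigma-\phi_{\sigma_0}-\kappa^v_\sigma c_v .
$$

Then $\beta^v_{\sigma_0}=\beta^v_{\sigma_1}=0$. The remaining $\beta^v_\sigma$, together with $\phi_{\sigma_0}$ and $c_v$, are coordinates on $\mathbf T^M$.

We use three smooth functions:

- $\chi:\mathbb R\to[0,1]$ vanishes on $(-\infty,\frac12]$ and equals $1$ on $[\frac23,\infty)$. We write $\chi_v=\chi(y_v)$.
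- $\Psi:\mathbb C\to\mathbb C$ satisfies $|\Psi|\le1$, and $\Psi(z)=z^2/|z|^2$ for $|z|\ge\frac14$.
- $\lambda:\mathbf T\to[0,\infty)$ is supported in $(0,\pi)$, and $\mu=\exp(-\int\lambda)$ is a small constant fixed below.

The model is

$$
\begin{aligned}
\dot p_v&=p_v(1-X+f_v),\\
\dot\phi_\sigma&=\textstyle\sum_v\chi_v\big(\kappa^v_\sigma-\frac1{20}\sin\beta^v_\sigma\big),\\
\dot z_v'&=\chi_v\lambda(c_v)\big(\Psi(z_v)-z_v'\big)+(1-\chi_v)(1-z_v'),\\
\dot z_v&=\chi_v\lambda(c_v-\pi)(z_v'-z_v)+(1-\chi_v)(1-z_v).
\end{aligned}\tag{3}
$$

Let $\mathcal B$ be the set where all $|p_v|,|z_v|,|z_v'|$ are at most $3$. Vectors are measured by the largest modulus of their components. A *$\delta$-perturbation* of (3) is a vector field on $\mathcal B$, within $C^1$-distance $\delta$ of (3), that is equivariant under each reflection $p_v\mapsto-p_v$ and under the common shift of $\phi$.

**Proposition.** *For every $\delta>0$ there is $N_0$ such that for every $N\ge N_0$ there are a trigonometric polynomial $g$ and $K>0$ with the following property. The network (1), (2), and every admissible vector field sufficiently $C^1$-close to it, is tangent to a $C^1$ submanifold $W\subset\mathbf T^{MN}$ with coordinates $(\phi,p,\xi)\in\mathcal B$, such that:*

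*(a) The vector field on $W$ is a $\delta$-perturbation of (3).*

*(b) Each compact subset of $W\setminus\partial W$ has a neighborhood in $\mathbf T^{MN}$ such that every backward half-trajectory contained in this neighborhood lies in $W$.*

*(c) The common phase shift preserves $W$ and acts by shifting $\phi$. On $W$, each $\theta_{\sigma,k}-\phi_\sigma$ stays within distance $1$ of a constant, and each $p_v$ is a constant multiple of the phase difference of two fixed oscillators of one population.*

We first deduce the theorem and then prove the proposition.

***Chaotic saddles and their connections.—*** Consider a $\delta$-perturbation on $W$. We choose $\mu$ first and then $\delta$, so constants in $O(\delta)$ may depend on $\mu$. By the reflection symmetry and the mean value theorem, the perturbation of $\dot p_v$ is at most $\delta|p_v|$. For $X\ge\frac14$ we have $\sum_v y_vf_v=0$, and therefore

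$$
\dot X=2X\big(1-X+O(\delta)\big),\qquad \dot y_v=2y_v\big(f_v+O(\delta)\big).\tag{4}
$$

Since $|\Psi|\le1$, the quantity $\max(1,\|\xi_v\|)$ grows at rate at most $\delta$. While $\chi_v=0$, it decreases whenever it exceeds $1+\delta$, and $\xi_v$ is attracted to the forward invariant $\delta$-neighborhood of $(1,1)$.

Define

$$
\begin{aligned}
R_v&=\{\tfrac12\le X\le2,\ y_v\ge\tfrac9{10}\}\subset\mathcal B,\\
Q&=\{(z,z'):\tfrac12\le|z|\le\tfrac32,\ |z'-z|\le\tfrac12\}.
\end{aligned}
$$

Call a piece of trajectory *$v$-confined* if it lies in $R_v$ and satisfies $\xi_v\in Q$ whenever $c_v=0$. Let $A_v$ be the union of all complete $v$-confined trajectories. Let $C_v$ be the union of those that also satisfy $p_v>0$ and $|\beta^v_\sigma|\le\frac\pi3$ for all $\sigma$ at all times.

On $R_v$ we have $\chi_v=1$ and $\chi_w=0$ for $w\ne v$. Hence

$$
\dot\phi_{\sigma_0}=O(\delta),\qquad \dot c_v=1+O(\delta),\qquad \dot\beta^v_\sigma=-\tfrac1{20}\sin\beta^v_\sigma+O(\delta).\tag{5}
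$$

Trajectories in $R_v$ thus cross $c_v=0$ transversally, at time intervals shorter than $7$. It follows that $A_v$ and $C_v$ are compact. The $A_v$ are disjoint because the $R_v$ are. We treat in turn the frequencies, the dynamics at the saddles, and the connections.

*Step 1: Frequencies.* By (5), $\beta^v_\sigma$ cannot cross $\frac\pi3$ upward or $-\frac\pi3$ downward, modulo $2\pi$. Its lift is therefore bounded along each trajectory in $A_v$. Now (i) follows from (5), property (c), and the identity $\phi_\sigma=\phi_{\sigma_0}+\kappa^v_\sigma c_v+\beta^v_\sigma$.

*Step 2: Chaotic saddles.* For $w\ne v$ we have $|f_w-f_v-B_{wv}y_v|\le3(1-y_v)$. Hence, on $R_v$ and where $p_w\neq0$,

$$
\frac{d}{dt}\log\Big|\frac{p_w}{p_v}\Big|\ \begin{cases}\ge\frac12&\text{if }v\to w,\\ \le-1&\text{otherwise.}\end{cases}\tag{6}
$$

The ratio is bounded on $R_v$, so $p_w=0$ on $A_v$ for all $w\ne v$.

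For the unperturbed model in $R_v$, only $z_v'$ moves during the first half of a turn of $c_v$, and only $z_v$ moves during the second half. One turn maps $(z,z')$ to $(z_1,z_1')$, where

$$
z_1'=(1-\mu)\Psi(z)+\mu z',\qquad z_1=(1-\mu)z_1'+\mu z.\tag{7}
$$

As $\mu\to0$, this map converges in $C^1(Q)$ to $(z,z')\mapsto(\Psi(z),\Psi(z))$. For small $\mu$ it maps $Q$ into its interior. Together with (4) and the bounds on $\xi$, this gives the following trapping property for small $\delta$.

> **(T)** A trajectory that crosses $c_v=0$ in $R_v$ with $\xi_v\in Q$ can leave $R_v$ only through $y_v=\frac9{10}$. Until then, $\|\xi_v\|\le2+7\delta$, and $\xi_v\in\operatorname{int}Q$ at all later crossings.

On $A_v$ we have $X=1+O(\delta)$ and $\|\xi_w-(1,1)\|\le\delta$ for $w\ne v$. Thus $A_v$ lies in the interior of $R_v$, and its crossings lie in $\operatorname{int}Q$. Consequently, a trajectory in $W$ converges to $A_v$, in either time direction, if and only if it is eventually $v$-confined in that direction.

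Now restrict to the invariant set where $p_w=0$ for $w\ne v$, fix the sign of $p_v$, and factor out the phase shift. On the section $\{c_v=0,\ \xi_v\in Q\}\cap R_v$ use the coordinates

$$
\vartheta=\arg z_v,\qquad u=\big(|z_v|,\ z_v'-z_v,\ 1/X,\ \beta^v,\ (\xi_w)_{w\ne v}\big).
$$

For the unperturbed model, the return map is the product of (7), affine contractions in $1/X$ and the $\xi_w$, and time-$2\pi$ maps of $\dot\beta=-\frac1{20}\sin\beta$. The latter have derivative at most $e^{\pi/10}<\frac32$ everywhere, and at most $e^{-\pi/20}<\frac9{10}$ on $[-\frac\pi3,\frac\pi3]$. We fix $\mu$, and then take $\delta$ small, so that the perturbed return map has the form

$$
\Pi(\vartheta,u)=\big(2\vartheta+\Pi_0(\vartheta,u),\ \Pi_1(\vartheta,u)\big),
$$

with $\Pi_0$ real valued and

$$
\|\partial_\vartheta\Pi_0\|,\ \|\partial_u\Pi_0\|,\ \|\partial_\vartheta\Pi_1\|\le\tfrac1{20},\qquad\|\partial_u\Pi_1\|\le\tfrac32 .
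$$

Let $Y$ be the compact convex set of those $u$ with all $|\beta^v_\sigma|\le\frac\pi3$. Then $\Pi$ maps $\mathbf T\times Y$ into itself, and we may assume $\|\partial_u\Pi_1\|\le\frac9{10}$ there.

The cone $\|du\|\le|d\vartheta|$ is invariant under the derivative of $\Pi$, and within it $|d\vartheta|$ grows by a factor of at least $1.9$ per return. So every trajectory in $A_v$ has a positive Lyapunov exponent.

To identify $C_v$, we use the usual shadowing argument. Let $(\vartheta_n,u_n)_{n\in\mathbb Z}$ be an orbit of $\Pi$ in $\mathbf T\times Y$. The recursion $\alpha_{n+1}=2\alpha_n+\Pi_0(\vartheta_n,u_n)$ has the unique bounded real solution

$$
\alpha_n=-\sum_{j\ge0}2^{-j-1}\Pi_0(\vartheta_{n+j},u_{n+j}).
$$

Then $\vartheta_n^*=\vartheta_n-\alpha_n$ is an orbit of the doubling map, and it depends continuously on the orbit of $\Pi$. Conversely, given a doubling orbit $(\vartheta^*_n)$, the orbits of $\Pi$ that produce it correspond to the bounded solutions of

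$$
\alpha_n=\tfrac12\big(\alpha_{n+1}-\Pi_0(\vartheta_n^*+\alpha_n,u_n)\big),\qquad u_n=\Pi_1(\vartheta^*_{n-1}+\alpha_{n-1},u_{n-1}).
$$

The right-hand sides define a contraction of the space of bounded sequences in $\mathbb R\times Y$, so there is exactly one solution. Since $\Pi$ is injective, its two-sided orbits are identified with their initial points. We obtain a continuous bijection of compact sets that conjugates the return map on $C_v/\mathbf T$ to the solenoid.

In particular, $C_v$ is nonempty and connected. Periodic orbits are dense in $C_v/\mathbf T$, and the points above them are recurrent. Hence $C_v$ is chain recurrent, which proves (ii).

*Step 3: Connections.* Suppose a trajectory of the network is backward asymptotic to $A_v$. By (b) it lies in $W$ at all sufficiently negative times. By (6) it then has $p_w=0$ whenever $w\ne v$ and $v\not\to w$. Two oscillators of one population that coincide once coincide forever, whereas $p_w$ is bounded away from zero on $A_w$. By (c), the trajectory cannot converge to $A_w$.

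Now let $v\to w$, and work in the invariant set where only $p_v$ and $p_w$ can be nonzero. There,

$$
\frac d{dt}\log\Big|\frac{p_w}{p_v}\Big|=y_v+2y_w+O(\delta)\ge\tfrac12.\tag{8}
$$

For the unperturbed model, take the trajectory through $p_v=p_w=1/\sqrt2$ and $\phi=0$, with every $\xi$ equal to $(1,1)$. Along it, $X$ and the $\xi$ are constant. Moreover, $\beta^v=0$ for $t\le0$ and $\beta^w=0$ for $t\ge0$.

Modulo the phase shift, this trajectory lies in the unstable manifold of the periodic orbit with $p_v=1$, $p_w=0$, $\beta^v=0$ and every $\xi$ equal to $(1,1)$. That orbit is hyperbolic. One multiplier is close to $2$, one equals $e^{2\pi}$, and the other nontrivial multipliers lie inside the unit circle.

For small $\delta$, its continuation lies in $C_v$. Compact parts of unstable manifolds depend continuously on the vector field. So the perturbed unstable manifold contains a point of $R_w$ with $c_w=0$, $\xi_w\in Q$, $p_w>0$ and all $|\beta^w_\sigma|<\frac\pi3$. By (8), (T) and (5), its forward trajectory converges to $C_w$. This proves (iii).

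***Unbranched cycles are attractors.—*** Consider a cycle as in (iv), and write $v^-$ and $v^+$ for the predecessor and successor of $v$. Its length satisfies $L\ge3$.

Take a trajectory outside $A_v$ that is backward asymptotic to $A_v$. Only $p_v$ and $p_{v^+}$ can be nonzero. If $p_{v^+}$ were zero, (T) would place the trajectory in $A_v$. So by (8), $y_{v^+}$ increases and passes from $\frac1{10}$ to $\frac9{10}$ in time less than $5$.

The trajectory stays in the interior of $\mathcal B$. Indeed, $X=1+O(\delta)$, and $\xi_w$ stays within $\delta$ of $(1,1)$ for $w\ne v,v^+$. Less than $12$ time units pass between the last crossing of $c_v=0$ in $R_v$ and the vanishing of $\chi_v$, so $\|\xi_v\|\le2+12\delta$. Finally, $\xi_{v^+}$ is within $\delta$ of $(1,1)$ until $y_{v^+}=\frac12$. Its unperturbed velocity vanishes at $(1,1)$ whatever the other variables are. By Gronwall's inequality, it remains within $O(\delta)$ of $(1,1)$ up to the first crossing of $c_{v^+}=0$ in $R_{v^+}$, which occurs less than $12$ time units later. By (T), the trajectory is $v^+$-confined from its entry into $R_{v^+}$, and it converges to $A_{v^+}$.

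The points where these trajectories leave $R_v$ form a compact set, since they are exactly the points with $y_v=\frac9{10}$ whose backward half-trajectory is $v$-confined. Images of such points at times tending to $-\infty$ accumulate in $A_v$, and those at times tending to $+\infty$ accumulate in $A_{v^+}$, because they are confined over longer and longer intervals in both time directions. Hence $\Lambda$ is compact. Note also that $\xi_v\in\operatorname{int}Q$ on $\Lambda\cap R_v\cap\{c_v=0\}$.

We claim that, for a sufficiently small neighborhood $U$ of $\Lambda$ in $\mathbf T^{MN}$, every backward half-trajectory in $U$ lies in $\Lambda$. By (b) it lies in $W$, so (4) applies. On $\Lambda$, the vector $y$ is supported on two consecutive vertices $w,w^+$ of the cycle, and

$$
-y\cdot By=y_wy_{w^+}\le\tfrac14.
$$

This gives three estimates. Their conclusions persist in $U$ when $U$ and $\delta$ are small.

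First, if $v$ is not on the cycle, then $f_v\le-\frac74$ on $\Lambda$. A nonzero $y_v$ would grow without bound in backward time. So $y_v=0$ on our half-trajectory.

Second, as is standard for replicator equations [10], consider the product of the $y_{v_i}$. On $\Lambda$,

$$
\sum_{i=1}^Lf_{v_i}\le1-2(L-2)+\frac L4\le-\frac14 .
$$

So this product vanishes for the same reason. Hence there is a vertex $v$ on the cycle with $y_v>0$ and $y_{v^-}=0$ along the half-trajectory.

Third, on $\Lambda\cap\{y_{v^-}=0\}$,

$$
f_v=-2(1-y_v)-y\cdot By\le-(1-y_v).
$$

Thus, along the half-trajectory, $\log y_v$ decreases at rate at least $\frac1{10}$ whenever $y_v\le\frac9{10}$. It follows that the half-trajectory lies in $R_v$ at all sufficiently negative times. For small $U$, its crossings of $c_v=0$ in $R_v$ have $\xi_v\in Q$. So it is backward asymptotic to $A_v$ and lies in $\Lambda$, as claimed.

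The claim implies asymptotic stability by a standard argument [11]. If $\Lambda$ were not Lyapunov stable, there would be a compact neighborhood $U'\subset U$ and points tending to $\Lambda$ that leave $U'$. Their first exit times tend to infinity. A limit of the exit points would lie outside $\Lambda$ and have its backward half-trajectory in $U$, contradicting the claim. The $\omega$-limit sets of nearby points are therefore invariant subsets of $U$, and so lie in $\Lambda$.

Finally, almost every trajectory in the basin has pairwise distinct phases within each population. Its $\omega$-limit set is chain transitive [11]. If this set missed one of the $A_{v_i}$, its intersections with the remaining saddles would form a Morse decomposition, so it would lie in a single $A_v$. By (c), $p_{v^+}$ extends off $W$ as a multiple of a phase difference. By symmetry, $\dot p_{v^+}/p_{v^+}$ extends continuously to a neighborhood of $A_v$ in $\mathbf T^{MN}$, and it equals $1+O(\delta)$ on $A_v$. A trajectory with $p_{v^+}\ne0$ therefore cannot converge to $A_v$. This proves (iv).

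***How pairwise coupling produces the model.—*** It remains to prove the proposition. We keep each population near a configuration with distinct phase differences, so that different pairs of oscillators sample different parts of $g$. Local design of a coupling function in this way was used in [12,13]. Each population broadcasts its state through its order parameters. Quickly relaxing oscillators receive these signals and evaluate the right-hand side of (3). They play the role of hidden units in the approximation of vector fields by neural networks [14]. Nonpairwise terms also arise by slow manifold reduction in adaptive networks [15].

*Signals.* The harmonics $n(d,l)$ run through $1,\dots,H$, where $H=(M-1)(m+1)$. Put $\rho_{\sigma,l}=\log\cosh p_{(\sigma,l)}$ for $l\ge1$, put $\rho_{\sigma,0}=0$, and define

$$
\zeta_{\sigma,n}=(1+\rho_{\sigma+d,l})\,e^{in(\phi_{\sigma+d}-\phi_\sigma)},\qquad n=n(d,l).
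$$

The moduli of these numbers determine all $\rho_{\sigma+d,l}$. The argument of $\zeta_{\sigma,n(d,1)}/\zeta_{\sigma,n(d,0)}$ is $\phi_{\sigma+d}-\phi_\sigma$. Moreover, $\log\cosh p$ is a smooth function of $p^2$ with positive derivative, also at zero. So $p^2$ and $p/\sinh p$ are smooth functions of it.

Drop the index $\sigma$. Let $x\in\mathbb R^{4m}$ collect the real components of the $\xi_{(\sigma,l)}$, and write $\iota=(\rho,x,\zeta)$. The equations in (3) that belong to population $\sigma$ then take the form

$$
\dot\phi=F_0(\iota),\qquad\dot p_l=\sinh(p_l)F_l(\iota),\qquad\dot x_k=E_k(\iota).\tag{9}
$$

By $\mathbb Z_M$-equivariance, these functions are the same for all populations. We need them only near the compact set of values of $\iota$ obtained when all components of $p$ and $x$ lie in $[-5,5]$, and we extend them smoothly elsewhere.

Finite sums $\sum_j\gamma_je^{\ell_j(\iota)}$, with real linear forms $\ell_j$, are $C^1$-dense on compact sets. Indeed, polynomials are dense, and each monomial is a limit of difference quotients of $e^{\ell(\iota)}$ with respect to the coefficients of $\ell$. Replace all $F_l$ and $E_k$ by such sums, changing the model by less than $\delta/2$ in $C^1(\mathcal B)$.

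*Roles.* Each population consists of:

- one *reference*, which stores $\phi$;
- $4m$ *carriers*, which store $x$;
- $m$ pairs of *twins*, which store $p$, with one *reader* for each pair;
- $2H+1$ *senders* and $2H+1$ *receivers*;
- *auxiliary* oscillators.

For a small parameter $\eta>0$, assign the sum $F_0$ to the reference, $F_0+\eta^2E_k$ to carrier $k$, and $F_l$ to twin pair $l$. Each of these gets its own auxiliary oscillator $j$ for every term $\gamma_je^{\ell_j}$ in its sum. The number of oscillators needed does not depend on $\eta$. Any larger $N$ is reached by adding terms with $\gamma_j=0$.

*Sites.* Give each oscillator a site $a_j\in\mathbf T$, the same in every population, with the two twins of a pair sharing one site. We need the differences of ordered pairs of different sites to be nonzero and pairwise distinct. We also need

$$
\sum_j w_je^{ina_j}=0,\qquad n=1,\dots,H,\tag{10}
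$$

where the sum runs over sites and $w_j\in\{1,2\}$ is the number of oscillators at site $j$.

To see that this is possible, let $P=\max(m,H+1)$ and assume $N\ge2P+2H+5$. Place $2P$ oscillators, including all twins, in pairs on a regular $P$-gon. Place the rest on a regular $(N-2P)$-gon. This configuration satisfies (10).

A nontrivial real linear combination of the differentials of the equations (10) has entries $w_jT(a_j)$, where $T\ne0$ is a trigonometric polynomial of degree at most $H$. Since $T$ has at most $2H$ zeros, at least five entries are nonzero. Thus (10) locally defines a manifold. Each forbidden coincidence is given by a nonzero linear form in at most four sites, so it cuts out at most a hypersurface of this manifold. We choose a nearby solution of (10) outside these finitely many hypersurfaces.

The same bound on zeros gives an encoder and a decoder. The real linear map $s\mapsto(\sum_j ine^{ina_j}s_j)_{n\le H}$, summed over the senders, is onto $\mathbb C^H$. So there is an affine map $S:\mathbb R^m\to\mathbb R^{2H+1}$ with

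$$
\sum_{\text{senders }j}ine^{ina_j}S_j(r)=1+r_l\quad\text{for }n=n(d,l),\qquad r_0:=0.\tag{11}
$$

Next, evaluate $\sum_n\operatorname{Im}(\zeta_ne^{-ina_j})$ at the receiver sites and subtract the mean of these values. This defines an injective real linear map of $\zeta\in\mathbb C^H$. Let $D$ be a left inverse.

*The coupling function.* Set $K=\varepsilon$, where $\varepsilon>0$ is a second small parameter, and write $\psi_j=\theta_j-a_j$. The middle column of the table defines coordinates on $\mathbf T^{MN}$ near the rotated site configurations. The last column prescribes the velocity that an oscillator with displacement $\psi$ receives from its own population. Sums over $j$ run over the auxiliary oscillators assigned to it.

| Role | Displacement $\psi$ | Velocity from own population |
|---|---|---|
| reference | $\phi$ | $\sum_j\gamma_je^{(\psi_j-\psi)/\eta^2}$ |
| carrier $k$ | $\phi+\eta^2x_k$ | $\sum_j\gamma_je^{(\psi_j-\psi)/\eta^2}$ |
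| twins $l$ | $\psi^\pm=\phi+\eta^2(q_l\pm p_l)$ | $\frac{\phi-\psi^\pm}{\varepsilon}-\frac{\psi^\mp-\psi^\pm}{2\varepsilon}-\eta^2\sum_j\gamma_je^{(\psi_j-\psi^\pm)/\eta^2}$ |
| reader $l$ | $\phi+\eta^2r_l$ | $\frac{\eta^2}{2\varepsilon}\sum_\pm\big(e^{(\psi^\pm-\psi)/\eta^2}-1\big)$ |
| sender $j$ | $\phi+\eta s_j$ | $\big(\phi+\eta S_j(r)-\psi\big)/\varepsilon$ |
| receiver $j$ | $\phi+\eta^2b+\eta\varepsilon^2\nu_j$ | $(\phi-\psi)/\varepsilon$ |
| auxiliary $j$ | $\psi^\circ+\eta^2u_j$ | $\big(\psi^\circ+\eta^2\ell_j(r,x,D\nu)-\psi\big)/\varepsilon$ |

Here the $\nu_j$ sum to zero. For an auxiliary oscillator assigned to a carrier, $\psi^\circ$ is the displacement of that carrier. Otherwise $\psi^\circ=\phi$.

Every entry in the last column is a sum of functions of single differences $\psi_j-\psi$. For senders and auxiliary oscillators this holds because the entry is affine in the displacements and invariant under their common shift. The two twins of a pair always enter symmetrically.

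Choose disjoint closed intervals around $0$ and around all differences of sites. On the first interval set $g(\vartheta)=-\vartheta/(2\varepsilon)$, which gives the interaction between twins. On the interval around $a_j-a_k$, let $g$ be the prescribed effect of site $j$ on site $k$, or zero if there is none. Extend $g$ smoothly to $\mathbf T$. On any fixed bounded set of coordinates, (1) realizes the table once $\eta$ is small and $\varepsilon\le1$.

*Slow and fast dynamics.* An oscillator of population $\sigma$ with phase $\vartheta$ receives the velocity $\varepsilon I_\sigma(\vartheta)$ from the other populations, where

$$
I_\sigma(\vartheta)=\sum_{n=n(d,l)}\operatorname{Im}\big(Z_{\sigma+d,n}e^{-in\vartheta}\big),\qquad Z_{\tau,n}=\sum_{j=1}^Ne^{in\theta_{\tau,j}}.
$$

Let $J$ be the vector of values of $I_\sigma/\eta$ at the receivers, minus their mean, evaluated in our coordinates at $\varepsilon=0$. For fixed $\eta$, and up to terms that are $O(\varepsilon)$ in $C^1$ on bounded sets, the network consists of the slow equations

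$$
\dot\phi=\sum_j\gamma_je^{u_j},\qquad \dot p_l=\sinh(p_l)\sum_j\gamma_je^{u_j-q_l},\qquad \eta^2\dot x_k=\sum_j\gamma_je^{u_j}-\dot\phi,\tag{12}
$$

each with its own auxiliary oscillators, and the fast equations

$$
\begin{aligned}
\varepsilon\dot q&=-q,&\qquad \varepsilon\dot b&=-b,\\
\varepsilon\dot r_l&=e^{q_l-r_l}\cosh p_l-1,& \varepsilon\dot s&=S(r)-s,\\
\varepsilon\dot\nu&=J-\nu,& \varepsilon\dot u_j&=\ell_j(r,x,D\nu)-u_j.
\end{aligned}\tag{13}
$$

At $\varepsilon=0$, only the senders are displaced from $\phi$ at order $\eta$. By (10),

$$
Z_{\tau,n}=\eta\,e^{in\phi_\tau}\sum_{\text{senders }j}ine^{ina_j}s_{\tau,j}+O(\eta^2).
$$

Hence $J$ extends smoothly to $\eta=0$, where it depends only on the $\phi_\tau$ and $s_\tau$.

At $\eta=0$, the system (13) for all populations together is therefore triangular in the order $q,b,r,s,\nu,u$. For given slow variables it has a unique equilibrium. By (11) and the choice of $D$, this equilibrium satisfies

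$$
q=0,\quad b=0,\quad r=\rho,\quad s=S(\rho),\quad D\nu=\zeta,\quad u_j=\ell_j(\iota).
$$

All eigenvalues of its linearization equal $-1$.

By the implicit function theorem, for small $\eta>0$ these equilibria continue to a smooth graph over the compact set of slow variables, and their eigenvalues keep negative real parts. On this graph we still have exactly $q=0$ and $u_j=\ell_j(\hat\iota)$, where $\hat\iota=(r,x,D\nu)$. Moreover, $\hat\iota\to\iota$ in $C^1$ as $\eta\to0$.

Substituting into (12) gives (9) with $\hat\iota$ in place of $\iota$. In particular, the two copies of $F_0(\hat\iota)$ in the equation for $\eta^2\dot x_k$ cancel exactly, so no error is divided by $\eta^2$. Fix $\eta$ so small that this vector field is within $3\delta/4$ of (3) in $C^1(\mathcal B)$, and that the table is realized near the graph.

*Persistence.* We use the following case of the persistence theorem for normally hyperbolic manifolds [16]. Suppose a smooth vector field on the product of a torus and a Euclidean space has a smooth graph of equilibria over the torus, whose normal eigenvalues all have negative real part. Then the graph has a neighborhood such that, for every sufficiently $C^1$-close vector field, the points whose backward half-trajectories stay in this neighborhood form an invariant $C^1$ graph. This graph tends to the original one in $C^1$ as the perturbation tends to zero.

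To apply it, take a smooth odd periodic function $\mathbb R\to[-5,5]$ that is the identity on $[-4,4]$. Compose every component of $p$ and $x$ in the right-hand sides with this function. The slow variables then lie on a torus, the symmetries are preserved, and nothing changes over a neighborhood of $\mathcal B$.

In the time $t/\varepsilon$, the resulting vector field converges in $C^1$ near the graph, as $\varepsilon\to0$, to the one given by (13) with frozen slow variables. For small $\varepsilon$ we therefore obtain an invariant graph. Let $W$ be its part over $\mathcal B$. The characterization by backward half-trajectories gives (b). It also shows that $W$ is invariant under the common phase shift and under the exchange of twins, which acts as $p_v\mapsto-p_v$. The slow equations and the graph both converge in $C^1$ as $\varepsilon\to0$, which gives (a). Property (c) can be read from the table.

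Now fix $\varepsilon$. A sufficiently $C^1$-small admissible perturbation is also $C^1$-small in our coordinates, so the same argument applies to it. Thus (a)–(c) hold on a $C^1$-open set of admissible vector fields. Replacing $g$ by a sufficiently $C^1$-close trigonometric polynomial keeps (1) in this set. This proves the proposition, and with it the theorem. ∎

***Discussion.—*** Nonpairwise interactions are not necessary for robust heteroclinic switching between weak chimeras. The order parameter dependent coupling that drives the cycle in [3] has a counterpart that a pairwise network generates by itself. A few oscillators in each population respond to the mean fields of the others, and the population combines their responses nonlinearly. This mechanism uses no averaging over the phase differences between populations. It therefore works both while two populations are locked and while they drift, as is needed when frequency clusters form and dissolve.

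The construction has limitations. We give no bound on $N_0$ or on the degree of $g$, and $g$ depends on the graph and on $N$. The saddles are chimeras in terms of frequency only: the phases of each population are spread around the circle, and their chaotic fluctuations are small. Asymptotic stability is proved only for unbranched cycles.

Several questions remain. Can six pairwise coupled oscillators support the cycle of [3]? Can a cycle between chaotic weak chimeras be proved for Kuramoto–Sakaguchi coupling, where numerical evidence for heteroclinic switching exists [6]? And at a branching vertex, how does the chaos in the saddle affect which connection a trajectory follows?
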